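# Correlation-breaking algorithm for contextual semi-bandits with application to list classification

Claude

*Autonomous unpublished manuscript*

## Abstract

We study *adversarial contextual combinatorial semi-bandits*, where an agent selects up to $m$ of $d$ arms, observes their rewards, and competes with $N$ policies over $T$ rounds. The best known regret is of order $\sqrt{mdT\log N}$, or $\tilde O(N+\sqrt{smT\log N})$ when the rewards of a round sum to at most $s$. Both bounds pay a factor $m$ for the correlation between the selected arms. We show that this price is governed by the number $\rho$ of independent constraints that can be tight at a point of the action polytope. In the worst case over action sets with given $d,m,\rho$, the minimax regret is $\tilde\Theta(\sqrt{(d+m^2+m\rho)T\log N})$. For rankings, this improves the known rate by $\sqrt m$, up to logarithms, and is optimal. The algorithm relies on a new multi-scale rounding that preserves feasibility and marginals exactly. Finally, we determine the minimax regret of bandit list classification for all $d\ge 2m$ and all $s,N,T$, up to powers of $\log(dT)$.

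## 1 Introduction

When a learner takes several decisions at once, its estimation errors may cancel or add up, depending on how the decisions are correlated. The learner has some control over this correlation, since it chooses its own randomization. We quantify what this control is worth in *contextual semi-bandits*.

In this problem, an *action* is a subset of at most $m$ arms among $d$, taken from a known family $\mathcal A$. Examples are lists of labels, assignments of items to the positions of a web page, and paths in a network. At each round, the agent sees a context, selects an action, and observes and collects the reward of each selected arm. Its *regret* is measured against the best of $N$ *policies*, which map contexts to actions. No statistical assumption is made on contexts or rewards.

Kale et al. (2010) adapted Exp4 (Auer et al., 2002) to lists and rankings. Their argument applies to any $\mathcal A$ and gives a regret of order
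$$\sqrt{mdT\log N}.\tag{1}$$
Erez and Koren (2025) considered lists with *sparse* rewards, which sum to at most $s$ in each round, and stated the bound
$$\tilde O\big(N+\sqrt{smT\log N}\big).\tag{2}$$

**Limitations of these results.** The two bounds leave the minimax regret open, for three reasons.

(i) The rate (1) resembles the lower bound $\sqrt{mdT}$ of the non-contextual problem (Audibert et al., 2014; Lattimore et al., 2018). But there, $\log N$ is already at least of order $m$. That lower bound does not show that $m$ and $\log N$ must be paid together.

(ii) The factor $m$ comes from treating the selected arms as perfectly correlated. Correlation cannot always be avoided. For instance, if the marginals of a random matching equal $1/2$ on a long even cycle, then one edge determines all the others.

(iii) With sparse rewards, the regret does not follow a single rate. For $m=s=1$, it is of order $\min\{N+\sqrt T,\sqrt{dT\log N}\}$ up to logarithms (Erez et al., 2024). To our knowledge, no counterpart was known for longer lists.

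**Contributions.** We define the *constraint rank* $\rho$ of an action set. We give an algorithm with regret $\tilde O(\sqrt{(d+m^2+m\rho)T\log N})$, and a matching lower bound for every value of $\rho$. In our bounds, $\tilde O$ hides powers of $\log(dT)$, but never of $\log N$. The table gives the coefficient of $T\log N$ under the square root in three examples.

| Action set | Bound (1) | Minimax value, up to logarithms |
|---|---|---|
| Lists of $m$ arms among $d\ge2m$ | $md$ | $d+m^2$ |
| Rankings of $m$ items among $K$ | $m^2K$ | $mK$ |
| Spanning trees of the complete graph on $v$ vertices | $v^3$ | $v^2$ |

We extend both bounds to sparse rewards. For lists, writing $u=s\wedge m$, we prove that the minimax regret is, up to powers of $\log(dT)$,
$$\Psi\triangleq uT\wedge\left(\sqrt{\big(u^2+(s\wedge mN)\big)T\log N}+\min\left\{N,\sqrt{\frac{ud}{m}T\log N}\right\}\right).\tag{3}$$

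The main technical step is the rounding procedure of Proposition 2. It decorrelates the arms one scale of marginals at a time, and sets aside fewer than $2\rho$ arms per scale. Only these arms pay the factor $m$.

**Prior work on contextual and sparse semi-bandits.** For i.i.d. data, Krishnamurthy et al. (2016) reached (1), up to logarithms, using a supervised learning oracle. Qin and Zhang (2026) study the realizable case, where mean rewards belong to a known function class. Erez and Koren (2025) and Erez et al. (2026) bound the sample complexity under sparsity, a criterion in which exploration has no cost in reward.

Sparse adversarial bandits were introduced by Kwon and Perchet (2016). Bubeck et al. (2018) handled sparse gains by combining entropy with a logarithmic barrier, and our policy weights are a variant of theirs. In stochastic non-contextual semi-bandits, Perrault et al. (2020) identified $s(s\wedge m)$ as the worst-case variance factor under sparsity. We recover this factor when $\rho\ge s$.

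**Dependent rounding.** Lists and matroids admit negatively correlated roundings (Srinivasan, 2001; Chekuri et al., 2010). Wen (2025) used this property to reduce the variance in non-contextual semi-bandits with graph feedback, and our treatment of lists uses the same idea.

Beyond matroids, known schemes obtain concentration by shrinking the marginals (Chekuri et al., 2011) or by dropping constraints (Bansal, 2019). Shrinking the marginals by a constant factor would give linear regret, and an infeasible action cannot be played. We use the random steps of Bansal and Garg (2017) and Bansal (2019). The multi-scale freezing rule and its analysis are new.

## 2 Technical background

We identify subsets of $[d]$ with vectors of $\{0,1\}^d$. Let $\mathcal A\subseteq\{0,1\}^d$ be such that every arm belongs to some action. Let $m\triangleq\max_{a\in\mathcal A}\|a\|_1$ and $P\triangleq\operatorname{conv}(\mathcal A)$. The agent knows a class $\Pi$ of $N\ge2$ policies, the horizon $T$, and an integer $s\in[d]$.

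At round $t$, the adversary chooses a context and a reward vector $r_t\in[0,1]^d$ with $\|r_t\|_1\le s$. The case $s=d$ imposes no sparsity. The agent sees the context, and hence the action $\pi_t\in\mathcal A$ recommended by each $\pi\in\Pi$. It plays $a_t\in\mathcal A$ and observes $(r_{t,i})_{i\in a_t}$. The regret is
$$R_T\triangleq\max_{\pi\in\Pi}\mathbb E\sum_{t=1}^T\langle\pi_t-a_t,r_t\rangle.$$
We write $R_T^*(\mathcal A)$ for the minimax regret, in the worst case over classes of at most $N$ policies. Our upper bounds allow the adversary to react to past actions. Our lower bounds use sequences fixed in advance, with binary rewards.

Throughout, $c$ and $C$ are positive universal constants that may change from line to line, and
$$u\triangleq s\wedge m,\qquad \ell\triangleq\lceil\log_2(2dT)\rceil.$$
No action earns more than $u$ in a round, so $R_T\le uT$.

For $y\in P$, let $\operatorname{frac}(y)\triangleq\{i:0<y_i<1\}$ and
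$$W(y)\triangleq\{v\in\mathbb R^d:\ y\pm\varepsilon v\in P\text{ for some }\varepsilon>0\}.$$
This is the direction space of the smallest face of $P$ containing $y$. Its elements are supported on $\operatorname{frac}(y)$.

**Definition 1 (Constraint rank).** The constraint rank of $\mathcal A$ is the smallest integer $\rho\ge1$ such that $\dim W(y)\ge|\operatorname{frac}(y)|-\rho$ for all $y\in P$.

We always have $\rho\le d$. The next proposition, proved in Appendix A, shows that $\rho$ is often much smaller. In a ranking, the arms are the $d=mK$ position–item pairs.

**Proposition 1.** *The constraint rank is $1$ for lists, at most $m$ for the bases of a matroid, and at most $2m$ for rankings and for the common independent sets of two matroids. It is at most $v$ for source–sink paths in an acyclic directed graph with $v$ vertices.*

Our bounds are expressed through
$$\Gamma(s)\triangleq s+(s\wedge m)^2+(s\wedge m)(s\wedge\rho).$$
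In particular, $\Gamma(d)=d+m^2+m\rho$.

## 3 Lower bound

We first show that all three terms of $\Gamma(s)$ are necessary.

**Theorem 1.** *Let $N\ge d\ge2m$ and $s\in[d]$.*

*(a) If $\mathcal A$ contains $\lfloor d/m\rfloor$ pairwise disjoint actions of size $m$, then*
$$R_T^*(\mathcal A)\ge c\left(uT\wedge\sqrt{(s+u^2)\,T\,\frac{\log N}{\log d}}\right).$$

*(b) For every $\rho\in[d]$, there is an action set with at most $d$ arms, actions of size $m$, and constraint rank at most $\rho$, such that*
$$R_T^*(\mathcal A)\ge c\left(uT\wedge\sqrt{\Gamma(s)\,T\,\frac{\log N}{\log d}}\right).$$

The proof is in Appendix B. The term $u^2$ reflects the range of the total reward and is present even with full information. The term $s$ is the cost of finding a slightly better block among independent arms. The last term arises when the only actions are about $(s\wedge\rho)/m$ disjoint blocks, and all arms of a block share the same reward. The agent then sees a single bit per round. Such instances were used in stochastic semi-bandits by Kveton et al. (2015) and, under sparsity, by Perrault et al. (2020).

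Part (a) covers the three rows of the table. For rankings, take the $K$ cyclic shifts of one ranking. For spanning trees, recall that the complete graph contains $\lfloor v/2\rfloor$ disjoint ones.

## 4 Main algorithm and its guarantees

The algorithm maintains a distribution $p$ over policies and plays a random action $a$ whose mean $x$ is close to $\sum_\pi p_\pi\pi_t$. The regret is driven by the second moment
$$\mathbb E\sum_\pi p_\pi\Big(\sum_{i\in\pi_t}\frac{a_ir_{t,i}}{x_i}\Big)^2.\tag{4}$$
This equals $\mathbb E[a^\top Ma]$ for a matrix $M$ that is positive semi-definite and has nonnegative entries. The matrix depends on the unknown rewards, so we need one distribution of $a$ that is good for all such matrices.

We move $x$ towards a vertex of $P$ by a random walk whose increments are nearly uncorrelated. These increments are provided by the following lemma, in which $\operatorname{diag}(U)$ is the diagonal part of $U$. It is a form of a result of Bansal and Garg (2017), and Appendix C gives a short proof.

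**Lemma 1.** *Let $S\ne\emptyset$ and let $W\subseteq\mathbb R^S$ be a subspace of dimension at least $|S|/2$. There is a nonzero matrix $U\succeq0$, with range in $W$, such that $U\preceq2\operatorname{diag}(U)$.*

By Definition 1, for any $S\subseteq\operatorname{frac}(y)$, the space $W(y)\cap\mathbb R^S$ has dimension at least $|S|-\rho$. Lemma 1 therefore applies whenever $|S|\ge2\rho$.

> **Algorithm 1** (Multi-scale rounding)
>
> **Input:** $x\in P$ with $x_i\ge2^{-\ell}$ for all $i$.
>
> **Initialization:** Set $y\leftarrow x$ and $\theta_j\triangleq2^{j-\ell}$. No arm is frozen.
>
> **For each phase** $j=1,\dots,\ell$:
>
> 1. Let $S$ be the set of unfrozen arms with $0<y_i<\theta_j$.
> 2. If $|S|<2\rho$, set $F_j\leftarrow S$, freeze these arms, and end the phase.
> 3. Otherwise, apply Lemma 1 to $W(y)\cap\mathbb R^S$. Write $U=\sum_kv_kv_k^\top$, with at most $|S|$ nonzero vectors $v_k$ in this space.
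> 4. Take the largest $\varepsilon$ such that all points $y\pm\varepsilon v_k$ lie in $P$ and have their coordinates in $S$ at most $\theta_j$. Move $y$ to one of these points uniformly at random, and return to step 1.
>
> **Output:** a random $a\in\mathcal A$, drawn from any distribution with mean $y$.

**Proposition 2.** *Algorithm 1 makes at most $4d^2\ell$ moves in expectation, and $\mathbb E[a]=x$. Let $f_i$ be the probability that arm $i$ is frozen. Then $\|f\|_1\le2\rho\ell$, and every $M\succeq0$ with nonnegative entries satisfies*
$$\mathbb E[a^\top Ma]\le2\,x^\top Mx+48\,f^\top Mx+52\,\ell\sum_iM_{ii}x_i.$$

The proof is in Appendix C. The last step of the algorithm may correlate the frozen arms arbitrarily, and the scales limit the damage. An arm of $F_j$ is selected with probability at most $\theta_j$, while its value at the start of phase $j$ was at least $\theta_j/2$. Its cost can thus be charged to the state of the walk at that time, when the accumulated variance was still proportional to $\theta_j$.

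To describe the learner, fix $x^0\in P$ with $x^0_i\ge1/d$ for all $i$. The average of $d$ actions, one containing each arm, will do. For $\eta,\beta>0$, let
$$\psi(z)\triangleq\begin{cases}\eta\beta\,e^{\eta z}&\text{if }z\ge0,\\ \eta\beta/(1-\eta z)&\text{if }z\le0.\end{cases}$$
We use $\psi$ in an implicitly normalized forecaster (Audibert and Bubeck, 2009). It acts as exponential weights on likely policies and as a logarithmic barrier on unlikely ones.

> **Algorithm 2** (Correlation-breaking policy weights)
>
> **Parameters:** $\eta,\beta>0$, $\gamma\in[1/(2T),1/2]$, and an offset $b\in\{0,1\}$.
>
> **Initialization:** $G_{0,\pi}=0$ for all $\pi$.
>
> **For each round** $t$:
>
> 1. Set $p_{t,\pi}=\psi(G_{t-1,\pi}-\nu_t)$, where $\nu_t$ makes these numbers sum to one.
> 2. Set $\bar x_t=\sum_\pi p_{t,\pi}\pi_t$ and $x_t=(1-\gamma)\bar x_t+\gamma x^0$.
> 3. Play the output $a_t$ of Algorithm 1 on $x_t$.
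> 4. Set $\hat r_{t,i}=b+a_{t,i}(r_{t,i}-b)/x_{t,i}$ and $H_{t,\pi}=\langle\pi_t,\hat r_t\rangle$.
> 5. Set $G_{t,\pi}=G_{t-1,\pi}+(H_{t,\pi}\wedge\kappa_{t,\pi})$, where $\kappa_{t,\pi}=\frac12\max\{1/\eta,\beta/p_{t,\pi}\}$.

**Theorem 2.** *For every action set, Algorithm 2 can be tuned to satisfy either of the following bounds:*
$$\text{(a)}\quad R_T\le C\sqrt{\ell\,(d+m^2+m\rho)\,T\log N},$$
$$\text{(b)}\quad R_T\le C\sqrt{\ell\,\Gamma(s)\,T\log N}+C\ell uN.$$

The proof and the parameters are in Appendix D. Bound (a) matches Theorem 1 for $s=d$, up to logarithms. Bound (b) matches it for every $s$ once $T\ge N^2$.

**Remark 1.** The gain requires playing actions that no policy recommends. Suppose that $s\ge2m$ and that the policies only recommend $\lfloor s/m\rfloor$ disjoint lists. An agent that always follows one policy then faces the disjoint-block instance behind Theorem 1(b). It pays $sm$ in place of $s+m^2$.

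## 5 Application to list classification

In this section, $\mathcal A$ consists of all subsets of size $m$, and $d\ge2m$. With binary rewards, this is *bandit list classification*. Each example has at most $s$ correct labels among $d$. The agent proposes $m$ labels and learns which of them are correct.

**Why a separate analysis?** Policy classes are often so large that $T\ge N^2$ is out of reach. The cost of discovering a good but unlikely policy can then dominate the regret. Theorem 2 does not capture this cost sharply, and we now determine it.

### 5.1 Lower bound

**Theorem 3.** *For all $d\ge2m$, $s\in[d]$, $N\ge2$ and $T\ge1$, we have $R_T^*(\mathcal A)\ge c\,\Psi/\sqrt\ell$, with $\Psi$ defined in (3).*

The proof is in Appendix E. Its last part extends a construction of Erez et al. (2024) to lists. A default list earns a moderate reward, and a better list may be hidden in a short stretch of rounds. Each slot spent searching costs about $u/m$, and succeeds with probability about $u/m$ if it is in the right place. Every possible hiding place therefore costs a constant amount to inspect, whatever $m$ and $s$ are.

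### 5.2 Our approach for lists

We take $x^0_i=m/d$ and replace Algorithm 1 by the rounding of Srinivasan (2001). Given $x\in P$, it outputs $a\in\mathcal A$ such that
$$\mathbb E[a]=x\qquad\text{and}\qquad\mathbb E\prod_{i\in S}a_i\le\prod_{i\in S}x_i\quad\text{for all }S\subseteq[d].\tag{5}$$
Property (5) gives exponential tails for the estimates $H_{t,\pi}$. This lets us reduce both the barrier and the forced exploration by a factor of about $u$.

**Theorem 4.** *With this rounding, Algorithm 2 can be tuned to satisfy either of the following bounds:*
$$\text{(a)}\quad R_T\le C\sqrt{\big(u^2+(s\wedge mN)\big)T\log N}+C\ell^2N,$$
$$\text{(b)}\quad R_T\le C\sqrt{\big(u^2+\ell ud/m\big)T\log N}.$$
*Consequently, $c\,\Psi/\sqrt\ell\le R_T^*(\mathcal A)\le C\ell^2\,\Psi$.*

The proof is in Appendix F. For a single correct label ($s=1$), the rate is
$$\sqrt{T\log N}+\min\big\{N,\sqrt{(d/m)T\log N}\big\},$$
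capped at $T$. Longer lists thus never make the problem harder, whereas (1) and (2) grow as $\sqrt m$.

## 6 Implementation details

Apart from the rounding, a round of Algorithm 2 takes $O(Nd)$ operations and a one-dimensional search for $\nu_t$. The rounding (5) takes linear time.

Each move of Algorithm 1 solves one semi-definite feasibility problem of order at most $d$. When $P$ is given by polynomially many inequalities, as for rankings and paths, $W(y)$ and $\varepsilon$ are obtained by linear algebra, and the final draw by Carathéodory's construction. The analysis assumes that these computations are exact.

## 7 Discussion

The factor $m$ in (1) is the price of the constraints that force arms to be selected together. We showed that it applies to only about $\rho$ arms, and that this is optimal for every $\rho$. This settles, up to logarithms, the minimax regret for lists, rankings and spanning trees of the complete graph. For lists, it also settles the minimax regret under every sparsity level.

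Several questions remain. We have not optimized the powers of $\ell$, and our guarantees are in expectation. The term $m\rho$ is necessary for the worst action set of rank $\rho$, but we do not claim that it is necessary for each one. Beyond lists, the sparse problem is settled only for long horizons. Finally, our algorithm enumerates the policies, and an oracle-efficient version for i.i.d. data would be useful.

## A Proof of Proposition 1

Suppose that $P$ is described by $0\le y\le1$ and a system of further linear constraints. Then $W(y)$ consists of the vectors supported on $\operatorname{frac}(y)$ that are orthogonal to the rows tight at $y$. It suffices to bound the rank of these rows, restricted to the support of $y$. We use the classical descriptions of the polytopes (Schrijver, 2003).

For lists, the only constraint is $\sum_iy_i=m$. For paths, there is one flow conservation constraint per vertex. For rankings, each of the $m$ positions has mass one and each item has mass at most one. The total mass is $m$, so at most $m$ item constraints are tight.

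For one or two matroids, the constraints are $y(S)\le\operatorname{rk}(S)$ for each matroid and each $S\subseteq[d]$, with equality at $S=[d]$ in the case of bases. By uncrossing, the tight rows of one matroid are spanned by those of a chain of tight sets (Lau et al., 2011, Chapter 5). Along this chain, $y(S)$ takes integer values in $[0,m]$. Two nested sets with the same value agree on the support of $y$, and a set of value zero misses that support. Each matroid therefore contributes rank at most $m$. ∎

## B Proof of Theorem 1

We use the concatenation argument of Seldin and Lugosi (2016). An *episode* consists of a distribution on reward sequences of length $\tau$, together with $N'$ fixed sequences of actions. Its *value* is the infimum, over agents, of the expected difference between the reward of the best of these sequences and the reward of the agent.

Concatenate $D$ independent copies of an episode, with $D\tau\le T$, and give zero rewards in the remaining rounds. Let the context be the round index, and let a policy choose one of the $N'$ sequences in each copy. Earlier copies are independent of the current one, so they only act as internal randomness for the agent. Hence
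$$R_T^*(\mathcal A)\ge D\cdot\text{value}\qquad\text{whenever }(N')^D\le N.\tag{6}$$
For $1\le D\le T$, we always take $\tau=\lfloor T/D\rfloor\ge T/(2D)$.

**Lemma 2.** *Suppose that $\mathcal A$ contains pairwise disjoint actions $A_1,\dots,A_n$ of size $m$, with $n\ge2$.*

*(i) We have $R_T^*(\mathcal A)\ge c\,\big(uT\wedge u\sqrt{T\log N}\big)$.*

*(ii) If $nm\le s$ and $n\le N$, then $R_T^*(\mathcal A)\ge c\,\big(mT\wedge\sqrt{nmT\log N/\log n}\big)$.*

*(iii) If moreover $\mathcal A=\{A_1,\dots,A_n\}$, then $R_T^*(\mathcal A)\ge c\,\big(mT\wedge m\sqrt{nT\log N/\log n}\big)$.*

*Proof.* For (i), a fair coin selects $A_1$ or $A_2$ in each round. A uniformly random $u$-subset of the selected action gets reward one, and all other arms get zero. Every arm has mean at most $u/(2m)$, so the agent earns at most $u\tau/2$ in expectation. By Khintchine's inequality, the better of $A_1$ and $A_2$ earns at least $u\tau/2+u\sqrt{\tau/8}$ in expectation. Apply (6) with $D=T\wedge\lfloor\log_2N\rfloor$.

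In (ii) and (iii), we have $u=m$. By (i), we may assume that $\log_2N<T$. Draw $k$ uniformly in $[n]$, and let $\varepsilon\le1/4$. Arms of $A_k$ have Bernoulli rewards of mean $1/2+\varepsilon$, arms of the other blocks have Bernoulli rewards of mean $1/2$, and the remaining arms have reward zero. Rewards are independent across rounds and blocks. Within a block, they are independent in case (ii) and identical in case (iii). Set $g=m$ in the first case and $g=1$ in the second.

Let $Y_k\triangleq(m\tau)^{-1}\sum_{t\le\tau}|a_t\cap A_k|$, so that $\sum_kY_k\le1$. Let $\mathbb P_k$ be the law of the interaction given $k$, and $\mathbb P_0$ its law when $\varepsilon=0$. Given $k$, the regret against $A_k$ is at least $m\tau\varepsilon(1-\mathbb E_kY_k)$. The chain rule gives
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_k)=g\tau\,\mathbb E_0[Y_k]\,\mathrm{kl}(\tfrac12,\tfrac12+\varepsilon)\le4\varepsilon^2g\tau\,\mathbb E_0[Y_k].$$
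By the inequalities of Pinsker and Jensen,
$$\frac1n\sum_k\mathbb E_kY_k\le\frac1n+\varepsilon\sqrt{\frac{2g\tau}n}.$$
With $\varepsilon=\frac14\big(1\wedge\sqrt{n/(2g\tau)}\big)$, the right side is at most $3/4$. The episode thus has $n$ sequences and value at least $\frac m{16}\big(\tau\wedge\sqrt{n\tau/(2g)}\big)$. Apply (6) with $D=\lfloor\log N/\log n\rfloor\in[1,T]$. ∎

**Part (a).** If $s<2m$, then $s\le2u^2$ and (i) suffices. Otherwise, combine (i) with (ii) for $n=\lfloor s/m\rfloor$. This choice satisfies $nm\ge s/2$ and $n\le d\le N$.

**Part (b).** If $s\wedge\rho\le2u$, then $\Gamma(s)\le3(s+u^2)$. Apply part (a) to lists, which have constraint rank one.

Otherwise, $u=m$ and $n\triangleq\lfloor(s\wedge\rho)/m\rfloor\ge2$. The set of $n$ disjoint actions has $nm\le\rho$ arms, so its constraint rank is at most $\rho$. By (iii), it satisfies the claimed bound with $m(s\wedge\rho)$ in place of $\Gamma(s)$. Lists satisfy it with $s+u^2$. One of these two quantities is at least $\Gamma(s)/2$. ∎

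## C Proofs of Lemma 1 and Proposition 2

**Proof of Lemma 1.** Consider the bilinear function $\langle M,U-2\operatorname{diag}(U)\rangle$. Here $M$ and $U$ are positive semi-definite matrices of trace one, and $U$ has range in $W$. By the minimax theorem, it suffices to find, for each $M$, a unit vector $v\in W$ with
$$v^\top Mv\le2\sum_iM_{ii}v_i^2.$$
By continuity and compactness, we may assume that $E\triangleq\operatorname{diag}(M)$ is invertible. The matrix $M'\triangleq E^{-1/2}ME^{-1/2}$ is positive semi-definite with trace $|S|$. An orthonormal basis of $E^{1/2}W$ has at least $|S|/2$ elements, so one of them, say $w$, satisfies $w^\top M'w\le2$. Take $v$ proportional to $E^{-1/2}w$. ∎

**Proof of Proposition 2.** Write $\|v\|_M^2\triangleq v^\top Mv$ and $\sigma\triangleq\sum_iM_{ii}x_i$. Let $y^j$ be the state at the end of phase $j$, with $y^0=x$.

**Step 1: Termination and marginals.** The step size $\varepsilon$ is positive and finite. Each move stays in the smallest face containing $y$ and changes only coordinates in $S$. Within a phase, the integer $\dim W(y)+|S|\le2d$ therefore never increases.

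By maximality of $\varepsilon$, at least one of the at most $2d$ candidate points lies in a smaller face or has a coordinate in $S$ equal to $\theta_j$. Moving to that point decreases the integer. A phase thus takes at most $4d^2$ moves in expectation.

The walk is a bounded martingale, so $\mathbb E[y^j]=x$ and $\mathbb E[a]=x$. Fewer than $2\rho$ arms are frozen in each phase, so $\|f\|_1\le2\rho\ell$.

**Step 2: Variance at each scale.** The conditional covariance of a move is a multiple of $U$, and $\langle M,U\rangle\le2\sum_iM_{ii}U_{ii}$. Hence
$$\|y-x\|_M^2-2\sum_iM_{ii}(y_i-x_i)^2$$
is a bounded supermartingale started at zero.

If $x_i\ge\theta_j$, coordinate $i$ does not move during the first $j$ phases. Otherwise, $y_i^j\in[0,\theta_j]$. In both cases, $\operatorname{Var}(y_i^j)\le\theta_jx_i$. Optional stopping gives
$$\mathbb E\|y^j-x\|_M^2\le2\theta_j\sigma,\qquad 0\le j\le\ell.\tag{7}$$

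**Step 3: Arms frozen in one phase.** Let $e_j$ be the indicator vector of $F_j$, and let $B_j\triangleq\theta_j\|e_j\|_M^2$. At the start of phase $j$, every unfrozen coordinate is either zero or at least $\theta_{j-1}=\theta_j/2$. Zero coordinates never move, so $\theta_je_j\le2y^{j-1}$ entrywise. Since $M$ has nonnegative entries,
$$
\begin{aligned}
B_j\le2e_j^\top My^{j-1}&\le2e_j^\top Mx+2\|e_j\|_M\|y^{j-1}-x\|_M\\
&\le2e_j^\top Mx+\frac{B_j}2+\frac2{\theta_j}\|y^{j-1}-x\|_M^2.
\end{aligned}
$$
Rearranging and using (7) gives $\mathbb E[B_j]\le4\,\mathbb E[e_j]^\top Mx+4\sigma$. The sets $F_j$ are disjoint, so
$$\sum_j\mathbb E[B_j]\le4f^\top Mx+4\ell\sigma.\tag{8}$$

**Step 4: Interaction between phases.** Write $a=a'+a''$, where $a''$ is the restriction of $a$ to the frozen arms. Given the walk, an arm of $F_j$ is selected with probability at most $\theta_j$. An arm of $F_j$ and an arm of $F_k$ are thus both selected with probability at most $\theta_j\wedge\theta_k$. By Cauchy–Schwarz,
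$$\mathbb E\big[\|a''\|_M^2\mid\text{walk}\big]\le\sum_{j,k}(\theta_j\wedge\theta_k)\,e_j^\top Me_k\le\sum_{j,k}2^{-|j-k|/2}\sqrt{B_jB_k}\le6\sum_jB_j.$$
The last step uses $2\sqrt{B_jB_k}\le B_j+B_k$ and $\sum_{k\in\mathbb Z}2^{-|k|/2}<6$.

**Step 5: Conclusion.** Since $\theta_\ell=1$, the unfrozen coordinates of $y^\ell$ belong to $\{0,1\}$, and $a$ agrees with them almost surely. So $0\le a'\le y^\ell$, and (7) gives
$$\mathbb E\|a'\|_M^2\le\mathbb E\|y^\ell\|_M^2\le\|x\|_M^2+2\sigma.$$
Combining $\|a\|_M^2\le2\|a'\|_M^2+2\|a''\|_M^2$ with Step 4 and (8),
$$\mathbb E\|a\|_M^2\le2\|x\|_M^2+4\sigma+48f^\top Mx+48\ell\sigma.\qquad∎$$

## D Proof of Theorem 2

Let $\mathbb E_t$ denote expectation given the past, the current context and $r_t$. Appendix G proves the following bound, valid for any rounding with $\mathbb E_t[a_t]=x_t$.

**Proposition 3.** *Suppose that $\mathbb E_t\sum_\pi p_{t,\pi}H_{t,\pi}^2\le V$ and $\mathbb E_t(H_{t,\pi}-\kappa_{t,\pi})_+\le1/T$ for all $t$ and $\pi$. Then*
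$$R_T\le\frac{\log N}\eta+\eta VT+\beta N\log T+\gamma uT+u+1.$$

**Step 1: Second moment.** Fix a round and drop the index $t$. For $z\in[0,1]^d$ with $\|z\|_1\le s$, define
$$w_{\pi,i}\triangleq\frac{\pi_iz_i}{x_i},\qquad M\triangleq\sum_\pi p_\pi w_\pi w_\pi^\top.$$
This matrix is positive semi-definite with nonnegative entries. We have $\langle w_\pi,x\rangle=\langle\pi,z\rangle\le u$ and $\bar x\le2x$. It follows that
$$x^\top Mx\le u^2,\qquad(Mx)_i\le u\frac{\bar x_iz_i}{x_i}\le2uz_i,\qquad\sum_iM_{ii}x_i=\sum_i\frac{\bar x_iz_i^2}{x_i}\le2s.$$
Since $x_i\ge\gamma/d\ge2^{-\ell}$, Proposition 2 applies. Using $\langle f,z\rangle\le s\wedge2\rho\ell\le2\ell(s\wedge\rho)$, we obtain
$$\mathbb E_t\sum_\pi p_\pi\langle w_\pi,a\rangle^2\le2u^2+192\,\ell u(s\wedge\rho)+104\,\ell s\le192\,\ell\,\Gamma(s).\tag{9}$$

**Step 2: Bound (a).** We may assume that $\log N\le T$, since otherwise $R_T\le mT$ suffices. Take
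$$b=1,\qquad\beta=\frac1N,\qquad\gamma=\frac1{2T},\qquad\eta=\frac12\sqrt{\frac{\log N}{\ell\,\Gamma(d)\,T}}\le\frac1{2m}.$$
With $z=\mathbf 1-r$, we have $H_\pi=\|\pi\|_1-\langle w_\pi,a\rangle$. Thus $H_\pi\le m\le\kappa_\pi$ and $H_\pi^2\le m^2+\langle w_\pi,a\rangle^2$. By (9) with $d$ in place of $s$, Proposition 3 applies with $V=193\,\ell\,\Gamma(d)$, and gives (a).

**Step 3: Bound (b).** Take
$$b=0,\qquad\beta=4u,\qquad\gamma=\frac1{2T},\qquad\eta=\sqrt{\frac{\log N}{\ell\,\Gamma(s)\,T}}.$$
With $z=r$, we have $H_\pi=\langle w_\pi,a\rangle$. Every arm recommended by $\pi$ has $x_i\ge p_\pi/2$, so
$$H_\pi\le\frac{2\langle a,r\rangle}{p_\pi}\le\frac{2u}{p_\pi}\le\kappa_\pi.$$
By (9), Proposition 3 applies with $V=192\,\ell\,\Gamma(s)$, and gives (b). ∎

## E Proof of Theorem 3

It suffices to prove the bound with $\Psi$ replaced by each of
$$uT\wedge u\sqrt{T\log N},\qquad uT\wedge\sqrt{(s\wedge mN)T\log N},\qquad uT\wedge N\wedge\sqrt{\frac{ud}mT\log N}.$$
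The first is given by Lemma 2(i). The second follows from the first if $s<2m$. Otherwise, it follows from Lemma 2(ii) with $n=\lfloor s/m\rfloor\wedge N$, since $\log n\le\ell$.

For the third, let $n\triangleq\lfloor d/m\rfloor-1\ge d/(3m)$, and fix disjoint lists $A_0,\dots,A_n$. If $n<u$ or $\log_2N\ge T$, the first bound suffices. Assume from now on that $n\ge u$ and $\log_2N<T$.

**Step 1: The episode.** Fix a length $\tau$ and an integer $h$ with $1\le h\le u\tau\wedge\sqrt{un\tau}$. Since $h/n\le\sqrt\tau$, the episode contains $\lceil h/n\rceil\le\tau$ disjoint segments of length $L\triangleq\lfloor\tau/\lceil h/n\rceil\rfloor\ge1$. We claim that
$$uL\ge h/4.\tag{10}$$
Indeed, if $h\le n$, then $uL=u\tau\ge h$. Otherwise, $\lceil h/n\rceil\le2h/n$, so $uL\ge un\tau/(4h)\ge h/4$.

A *cell* is a pair formed by a segment and an index $k\in[n]$. Choose $h$ distinct cells. The default sequence always plays $A_0$. The sequence associated with a cell plays $A_k$ during its segment and $A_0$ elsewhere. This gives $h+1$ sequences.

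With probability $1/2$, no cell is active. Otherwise, a uniformly random one of the $h$ cells is active. In each round, independently draw $Z_t\sim\mathrm{Bernoulli}(1/3)$ and a uniformly random $u$-subset $E_t$ of $[m]$. Identify each list $A_k$ with $[m]$, and define the rewards as follows.

- If $Z_t=1$, the copy of $E_t$ in $A_0$ gets reward one.
- If $Z_t=0$ and $t$ lies in the segment of the active cell, the copy of $E_t$ in the list of that cell gets reward one.
- All other rewards are zero.

At most $u\le s$ arms are rewarded in each round.

**Step 2: Its value.** Let $a_t^0$ be the actions of the agent when no cell is active. For a cell $\omega$ with segment $I$ and index $k$, let
$$\delta_\omega\triangleq\frac u{3m}\,\mathbb E\sum_{t\in I}|a_t^0\cap A_k|,$$
and let $\delta$ be the average of these $h$ numbers. With no active cell, arms of $A_0$ have mean $u/(3m)$ and the others have mean zero. The regret against the default sequence is then at least $h\delta$.

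Now let $\omega$ be active. Couple the two runs by using the same $(Z_t,E_t)$ and the same internal randomness. They agree until the first $t\in I$ at which $Z_t=0$ and $a_t^0$ meets the copy of $E_t$ in $A_k$. Since $(Z_t,E_t)$ is independent of $a_t^0$, a union bound shows that this happens with probability at most $2\delta_\omega$. Hence
$$\frac u{3m}\,\mathbb E_\omega\sum_{t\in I}|a_t\cap A_k|\le\delta_\omega+2\delta_\omega\frac{uL}3.$$
During $I$, arms of $A_k$ have mean $2u/(3m)$, and all others have mean at most $u/(3m)$. Outside $I$, the list $A_0$ is optimal. The regret against the sequence of $\omega$ is thus nonnegative, and at least
$$\frac{uL}3(1-2\delta_\omega)-\delta_\omega\ge\frac{uL}3(1-5\delta_\omega).$$
If $\delta\ge1/10$, the value of the episode is at least $h/20$. Otherwise, it is at least $uL/12$. By (10), it is at least $h/48$ in both cases.

**Step 3: Concatenation.** If $N\le uT$, apply (6) with $D=1$ and $h=\lfloor(N-1)\wedge\sqrt{unT}\rfloor$. This gives $R_T^*(\mathcal A)\ge c\,(N\wedge\sqrt{unT})$, which suffices because $\log N\le\ell$.

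If $N>uT$, take $D=\lfloor\log N/\log(uT+1)\rfloor\in[1,T]$ and $h=\lfloor u\tau\wedge\sqrt{un\tau}\rfloor$. Then $(h+1)^D\le N$, and (6) gives
$$R_T^*(\mathcal A)\ge c\,\big(uT\wedge\sqrt{unTD}\big).$$
We conclude using $D\ge\log N/(2\ell)$ and $n\ge d/(3m)$. ∎

## F Proof of Theorem 4

Take $b=0$, fix a round and drop the index $t$. Then $H_\pi=\langle w_\pi,a\rangle$, with $w_{\pi,i}=\pi_ir_i/x_i$.

**Step 1: Second moment.** Applying (5) to pairs gives $\mathbb E_tH_\pi^2\le u^2+\sum_i\pi_ir_i^2/x_i$. At most $mN$ arms have $\bar x_i>0$, so
$$\mathbb E_t\sum_\pi p_\pi H_\pi^2\le u^2+\sum_i\frac{\bar x_ir_i^2}{x_i}\le V\triangleq u^2+2(s\wedge mN).$$

**Step 2: Truncation bias.** Let $\lambda\triangleq\min_{i\in\pi}x_i\ge1/(2dT)$, so that $\lambda w_{\pi,i}\le1$. We have
$$e^{\lambda H_\pi}=\prod_i\big(1+a_i(e^{\lambda w_{\pi,i}}-1)\big).$$
Expand this product and apply (5) to each term. Since $e^z-1\le2z$ on $[0,1]$,
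$$\mathbb E_te^{\lambda H_\pi}\le\prod_i(1+2\lambda x_iw_{\pi,i})\le e^{2\lambda u}.$$
Using $z_+\le e^{\lambda z}/\lambda$, we get $\mathbb E_t(H_\pi-\kappa_\pi)_+\le e^{\lambda(2u-\kappa_\pi)}/\lambda$. Suppose that
$$\eta\le\frac1{8u}\qquad\text{and}\qquad\lambda\kappa_\pi\ge4\ell.\tag{11}$$
Then $\kappa_\pi\ge4u$, so the bias is at most $2dT\,e^{-2\ell}\le1/T$. Proposition 3 then applies.

**Step 3: Bound (a).** We may assume that $\log N\le T$, since otherwise $R_T\le uT$ suffices. Take
$$\beta=16\ell,\qquad\gamma=\frac1{2T},\qquad\eta=\frac18\sqrt{\frac{\log N}{VT}}.$$
Then $\eta\le1/(8u)$ and $\lambda\kappa_\pi\ge\frac{p_\pi}2\cdot\frac\beta{2p_\pi}=4\ell$. So (11) holds, and Proposition 3 gives (a).

**Step 4: Bound (b).** Let $\Lambda\triangleq u^2+\ell ud/m$. Since $s\le ud/m$, we have $V\le2\Lambda$. We may assume that $\Lambda\log N\le u^2T$, again because $R_T\le uT$. Take
$$\beta=\frac1N,\qquad\eta=\frac1{16}\sqrt{\frac{\log N}{\Lambda T}},\qquad\gamma=\max\Big\{\frac{8\eta\ell d}m,\frac1{2T}\Big\}.$$
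Our assumption gives $\eta\le u/(16\Lambda)$. Hence $\eta\le1/(16u)$ and $\gamma\le1/2$. Moreover, $\lambda\kappa_\pi\ge\frac{\gamma m}d\cdot\frac1{2\eta}\ge4\ell$, so (11) holds. Since $\gamma uT\le8\eta\Lambda T+u$, Proposition 3 gives (b).

The minimum of (a), (b) and $uT$ is at most $C\ell^2\Psi$. The lower bound is Theorem 3. ∎

## G General analysis of the policy weights

We prove Proposition 3. Let $h_{t,\pi}\triangleq H_{t,\pi}\wedge\kappa_{t,\pi}$, and note that $h_{t,\pi}^2\le H_{t,\pi}^2$.

**Step 1: Stability.** The function $\psi$ is a continuously differentiable increasing bijection from $\mathbb R$ to $(0,\infty)$, and $\psi'=\min\{\eta\psi,\psi^2/\beta\}$. Thus $(\log\psi)'\le\eta$ and $(1/\psi)'\ge-1/\beta$. If $\psi(z)=p$ and $\kappa=\frac12\max\{1/\eta,\beta/p\}$, these inequalities give $\psi(z+\kappa)\le2p$. Hence $\psi'\le2\eta p$ on $(-\infty,z+\kappa]$. For a primitive $\varphi$ of $\psi$, Taylor's formula yields
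$$\varphi(z+h)\le\varphi(z)+ph+\eta ph^2\qquad\text{for all }h\le\kappa.$$
Define $\Phi(G)\triangleq\min_\nu\{\nu+\sum_\pi\varphi(G_\pi-\nu)\}$. At $G=G_{t-1}$, the minimum is attained at $\nu_t$. Using the same $\nu_t$ at $G_t$, we obtain
$$\Phi(G_t)-\Phi(G_{t-1})\le\langle p_t,h_t\rangle+\eta\sum_\pi p_{t,\pi}H_{t,\pi}^2.\tag{12}$$

**Step 2: Penalty.** Fix $\pi^*\in\Pi$. Let $q$ be the mixture of the point mass at $\pi^*$, with weight $1-1/T$, and of the uniform distribution, with weight $1/T$. Let $\varphi^*$ be the convex conjugate of $\varphi$. The Fenchel–Young inequality and its equality case give
$$\Phi(G_T)\ge\langle q,G_T\rangle-\sum_\pi\varphi^*(q_\pi),\qquad\Phi(0)=-N\varphi^*(1/N).$$
Let $g(y)\triangleq(y\log y)/\eta-\beta\log y$. Since $(\varphi^*)''(y)=\max\{1/(\eta y),\beta/y^2\}\le g''(y)$, the function $g-\varphi^*$ is convex. By Jensen's inequality,
$$\sum_\pi\varphi^*(q_\pi)-N\varphi^*(1/N)\le\sum_\pi g(q_\pi)-Ng(1/N)\le\frac{\log N}\eta+\beta N\log T.$$
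Summing (12) over $t$ and taking expectations,
$$\mathbb E\sum_t\langle q-p_t,h_t\rangle\le\frac{\log N}\eta+\beta N\log T+\eta VT.\tag{13}$$

**Step 3: From estimates to rewards.** Let $\mu_{t,\pi}\triangleq\langle\pi_t,r_t\rangle\in[0,u]$. Since $\mathbb E_tH_{t,\pi}=\mu_{t,\pi}$, the assumption on the bias gives $\mu_{t,\pi}-1/T\le\mathbb E_th_{t,\pi}\le\mu_{t,\pi}$. We also have
$$\mu_{t,\pi^*}\le\langle q,\mu_t\rangle+\frac uT,\qquad\mathbb E_t\langle a_t,r_t\rangle\ge\langle p_t,\mu_t\rangle-\gamma u.$$
Therefore
$$\mu_{t,\pi^*}-\mathbb E_t\langle a_t,r_t\rangle\le\mathbb E_t\langle q-p_t,h_t\rangle+\gamma u+\frac{u+1}T.$$
Summing over $t$, taking expectations and applying (13) completes the proof. ∎
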